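# How many samples is a projection worth?

Claude

*Autonomous unpublished manuscript*

### A short proof of the quantitative Diaconis–Freedman theorem

**Abstract.** E. Meckes proved that the distance from a random $k$-dimensional projection of a data set in $\mathbb R^d$ to a Gaussian law has sub-Gaussian tails above an explicit threshold. The threshold depends on the spread of the lengths of the data vectors and on their largest directional second moment. We give a short proof, using one variance computation, a histogram, and Gaussian concentration. It works in the Wasserstein distance and improves the factor $d^{-2/(5k+4)}$ in the threshold to $d^{-1/(k+2)}$. The statement in Meckes's 2009 talk needs two corrections, a term for the spread of the lengths and a normalization of scale, and we show that both are necessary. For fixed $k\ge3$, a refinement gives the optimal factor $d^{-1/k}$.

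## 1. Introduction: projections of point clouds

The starting point is a limit theorem.

**Theorem (Diaconis–Freedman [5]).** *Consider a sequence of data sets $x_1,\dots,x_n\in\mathbb R^d$ with $n,d\to\infty$, and let $K,K'$ be independent uniform indices. Assume that $|x_K|^2/d\to\sigma^2>0$ and $\langle x_K,x_{K'}\rangle/d\to0$ in probability. Then the empirical law of the projections on a uniformly random direction converges to $\mathcal N(0,\sigma^2)$, weakly in probability.*

A Gaussian-looking projection therefore says little about the data. Meckes [9] asked how close to Gaussian a typical projection is, and what happens for projections of rank $k$.

### Parameters of the data

Fix $1\le k\le d$ and $x_1,\dots,x_n\in\mathbb R^d$, not all zero. Define $\sigma>0$, $A$, $B$ and $\beta$ by
$$
\sigma^2d=\frac1n\sum_i|x_i|^2,\qquad
A=\frac1n\sum_i\big|\sigma^{-2}|x_i|^2-d\big|,\qquad
B=\sup_{|\xi|=1}\frac1n\sum_i\langle \xi,x_i\rangle^2,\qquad
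\beta=\frac{B}{\sigma^2d}.
$$
The matrix $\frac1n\sum_i x_ix_i^T$ has trace $\sigma^2d$ and largest eigenvalue $B$, so $\sigma^2\le B\le\sigma^2d$.

For a $k\times d$ matrix $M$, put $\mu_M=\frac1n\sum_i\delta_{Mx_i}$. We view the Stiefel manifold $\mathfrak W_{d,k}$ as the set of $k\times d$ matrices with orthonormal rows. Throughout, $\theta$ is distributed according to its rotation-invariant probability measure. The law of the projected data, called $X_\theta$ in [9], is $\mu_\theta$.

Let $Z$ be standard Gaussian in $\mathbb R^k$, let $\gamma_\sigma$ be the law of $\sigma Z$, and write $\gamma=\gamma_1$. Let $\mathcal F$ be the class of 1-Lipschitz functions on $\mathbb R^k$ that vanish at $0$. The Wasserstein distance is
$$
d_W(\mu,\nu)=\sup_{f\in\mathcal F}\Big|\int f\,d\mu-\int f\,d\nu\Big|.
$$
The bounded-Lipschitz distance $d_{BL}$ is the same supremum over 1-Lipschitz functions with $|f|\le1$. Thus $d_{BL}\le d_W$.

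### The theorem

**Theorem 1.** *If*
$$
\epsilon\ \ge\ \frac{108\,k\sqrt B}{d^{1/(k+2)}}+\frac{4\sigma\sqrt k\,A}{d},\tag{1}
$$
*then*
$$
\mathbb P\big[d_{BL}(\mu_\theta,\gamma_\sigma)>\epsilon\big]\le\mathbb P\big[d_W(\mu_\theta,\gamma_\sigma)>\epsilon\big]\le e^{-d\epsilon^2/(8B)}.
$$
*In particular, if $B\ge1$ and $A\le d^{\,1-2/(5k+4)}$, this bound holds for all $\epsilon>112^kB\,d^{-2/(5k+4)}$.*

The last sentence is the concluding theorem of [9], with explicit constants. The talk displays no condition on $A$ or $B$, and read literally that statement is false (Section 5). The written version [10] includes a term of order $\sigma\sqrt k\,A/d$, as in (1). For $B<1$, the factor $B$ in the threshold must become $\sqrt B$. The first assertion of Theorem 1 places no restriction on $A$ or $B$.

### Earlier proofs

The subject goes back to Sudakov [13]. The proof in [9, 10] has three parts:

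- Stein's method, for the projection averaged over $\theta$;
- concentration of measure on $\mathfrak W_{d,k}$;
- Dudley's entropy bound, applied to truncated and smoothed test functions.

In [11], Meckes simplified the third part by piecewise linear approximation and obtained the exponent $2/(3k+4)$, up to a logarithmic factor. That proof still uses all three tools. For Gaussian matrices, Dasgupta, Hsu and Verma [3] compared the masses of balls. Also for Gaussian matrices, Reeves [12] bounded the expected quadratic Wasserstein distance, using smoothing, mutual information and Talagrand's transport inequality.

### The idea

Move each $x_i$ to the unit sphere, give it weight proportional to $|x_i|^2$, and apply a standard Gaussian matrix. Each image point is then exactly Gaussian, so no normal approximation is needed. The mass of any set $Q$ has variance at most $\beta\gamma(Q)$, as it would for $1/\beta$ independent samples. A histogram then controls all test functions at once, so no entropy estimate or truncation is needed. Beyond basic facts about Hermite polynomials, the only result we quote is Gaussian concentration.

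The ingredients have precedents. Second-moment arguments appear in [5, 12]. Hermite expansions are a standard tool for empirical laws of correlated normal variables [1, 4, 8], and the first-order term is treated separately in [4, 12]. The histogram and its dyadic refinement come from the theory of empirical measures [6, 7]. The passage from Gaussian matrices to frames by conditional Jensen is close to Tropp's comparison principle [15], and the Lipschitz estimate (5) is from [10]. What I believe to be new is the weighting, and the way it makes these pieces fit together.

## 2. A weaker statement: Gaussian matrices, in the mean

Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries.

**Proposition 2.** $\displaystyle\ \mathbb E\,d_W(\mu_G,\gamma_\sigma)\le\sigma\sqrt k\Big(\frac{2A}{d}+52\,\beta^{1/(k+2)}\Big).$

Dividing the data by $\sigma$ divides the distance by $\sigma$ and leaves $A$ and $\beta$ unchanged. So we take $\sigma=1$ in this section.

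### The weights

Put $w_i=|x_i|^2/d$ and write $x_i=\sqrt{w_id}\,u_i$, where $u_i$ is a unit vector (arbitrary if $x_i=0$). Set
$$
p_i=\frac{w_i}{n},\qquad Y_i=\sqrt d\,Gu_i,\qquad \nu=\sum_ip_i\delta_{Y_i}.
$$
Each $Y_i$ has law $\gamma$, and $Gx_i=\sqrt{w_i}\,Y_i$. The definitions of $\sigma$, $A$ and $B$ become
$$
\sum_ip_i=1,\qquad \frac1n\sum_i|w_i-1|=\frac Ad,\qquad \sup_{|\xi|=1}\sum_ip_i\langle\xi,u_i\rangle^2=\beta.\tag{2}
$$
For $f\in\mathcal F$, $w\ge0$ and $y\in\mathbb R^k$,
$$
|f(\sqrt w\,y)-wf(y)|\le|\sqrt w-1|\,|y|+|1-w|\,|y|\le2|w-1|\,|y|.
$$
Hence $d_W(\mu_G,\nu)\le\frac2n\sum_i|w_i-1|\,|Y_i|$. Since $\mathbb E|Y_i|\le\sqrt k$, we get $\mathbb E\,d_W(\mu_G,\nu)\le2\sqrt k\,A/d$. Proposition 2 now follows from Lemma 4 below.

### The variance

**Lemma 3.** *For every Borel set $Q\subseteq\mathbb R^k$, $\ \mathbb E\big(\nu(Q)-\gamma(Q)\big)^2\le\beta\,\gamma(Q)$.*

*Proof.* Let $(H_\alpha)_{\alpha\in\mathbb N_0^k}$ be the orthonormal Hermite basis of $L^2(\gamma)$. Its generating function is $e^{\langle s,y\rangle-|s|^2/2}=\sum_\alpha H_\alpha(y)s^\alpha/\sqrt{\alpha!}$. With $\rho_{ij}=\langle u_i,u_j\rangle$, we have
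$$
\mathbb E\big[e^{\langle s,Y_i\rangle-|s|^2/2}\,e^{\langle t,Y_j\rangle-|t|^2/2}\big]=e^{\rho_{ij}\langle s,t\rangle}.
$$
Comparing coefficients gives Mehler's identity $\mathbb E H_\alpha(Y_i)H_{\alpha'}(Y_j)=\delta_{\alpha\alpha'}\rho_{ij}^{|\alpha|}$.

Expand $\mathbf 1_Q=\sum_\alpha c_\alpha H_\alpha$, so that $c_0=\gamma(Q)=\sum_\alpha c_\alpha^2$. Then
$$
\mathbb E\big(\nu(Q)-\gamma(Q)\big)^2=\sum_{\alpha\ne0}c_\alpha^2\sum_{i,j}p_ip_j\rho_{ij}^{|\alpha|}.
$$
It suffices to bound the inner sum by $\beta$. For $|\alpha|\ge2$, it is at most $\sum_ip_i\sum_jp_j\langle u_i,u_j\rangle^2\le\beta$, by (2). For $|\alpha|=1$, it equals
$$
\Big|\sum_ip_iu_i\Big|^2=\sup_{|\xi|=1}\Big(\sum_ip_i\langle\xi,u_i\rangle\Big)^2\le\beta,
$$
by Cauchy–Schwarz and (2). ∎

### The histogram

**Lemma 4.** $\ \mathbb E\,d_W(\nu,\gamma)\le52\sqrt k\,\beta^{1/(k+2)}$.

*Proof.* Let $0<h\le1$. Round each coordinate of $y$ toward zero to a multiple of $h$, and call the result $q(y)$. For $z\in h\mathbb Z^k$, let $Q_z=q^{-1}(z)$. Every $f\in\mathcal F$ satisfies $|f-f\circ q|\le h\sqrt k$ and $|f(z)|\le|z|$. Therefore
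$$
d_W(\nu,\gamma)\le2h\sqrt k+\sum_z|z|\,\big|\nu(Q_z)-\gamma(Q_z)\big|.\tag{3}
$$
The cell $Q_z$ has volume at most $(2h)^k$, and $|y|\ge|z|$ on it. As $2<\sqrt{2\pi}$, this gives $\gamma(Q_z)\le h^ke^{-|z|^2/2}$. We also have the elementary bounds
$$
\max(2,r)\le2e^{r^2/20}\quad(r\ge0),\qquad \sum_{m\in\mathbb Z}e^{-h^2m^2/5}\le1+\frac{\sqrt{5\pi}}h\le\frac5h .
$$
So, by Lemma 3,
$$
\mathbb E\sum_z\max(2,|z|)\,\big|\nu(Q_z)-\gamma(Q_z)\big|\le2\sqrt\beta\,h^{k/2}\sum_ze^{-|z|^2/5}\le2\sqrt\beta\Big(\frac{25}{h}\Big)^{k/2}.\tag{4}
$$
Take $h=25\beta^{1/(k+2)}$. If $h\le1$, then (3) and (4) give the bound $(50\sqrt k+2)\beta^{1/(k+2)}$. If $h>1$, use instead $\mathbb E\,d_W(\nu,\gamma)\le2\mathbb E|Z|\le2h\sqrt k$. ∎

## 3. From the mean to the tail, and from matrices to subspaces

We use the following standard inequality [2, Theorem 5.5].

**Theorem (Gaussian concentration).** *If $g$ is a standard Gaussian vector and $\Phi$ is an $L$-Lipschitz real function, then $\mathbb Ee^{\lambda(\Phi(g)-\mathbb E\Phi(g))}\le e^{\lambda^2L^2/2}$ for all real $\lambda$.*

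Put $F(M)=d_W(\mu_M,\gamma_\sigma)$. Cauchy–Schwarz, and the definition of $B$ applied to each row of $M-M'$, give
$$
|F(M)-F(M')|\le\frac1n\sum_i|(M-M')x_i|\le\sqrt B\,\|M-M'\|_{HS}.\tag{5}
$$
Thus $F(G)$ is a $\sqrt{B/d}$-Lipschitz function of the standard Gaussian vector $\sqrt d\,G$.

Let $S=(GG^T)^{1/2}$, which is almost surely invertible, and realize the random frame as $\theta=S^{-1}G$. For any fixed $U\in O(d)$, replacing $G$ by $GU$ preserves its law, fixes $S$, and sends $\theta$ to $\theta U$. So $\theta$ has the invariant law on $\mathfrak W_{d,k}$ and is independent of $S$.

Since $|s-1|\le|s^2-1|$ for $s\ge0$,
$$
\|G-\theta\|_{HS}=\|S-I\|_{HS}\le\|GG^T-I\|_{HS}.
$$
The entries of $GG^T-I$ are centered, with variance $2/d$ on the diagonal and $1/d$ off it. Hence $\mathbb E\|S-I\|_{HS}\le\sqrt{k(k+1)/d}$.

By (5), $F(\theta)\le F(G)+\sqrt B\,\|S-I\|_{HS}$. Conditioning on $\theta$ and using independence, we obtain
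$$
F(\theta)-m\le\mathbb E\big[F(G)-\mathbb EF(G)\,\big|\,\theta\big],\qquad\text{where } m=\mathbb EF(G)+\sqrt{Bk(k+1)/d}.
$$
Jensen's inequality and Gaussian concentration now give $\mathbb Ee^{\lambda(F(\theta)-m)}\le e^{\lambda^2B/(2d)}$ for $\lambda\geq0$. Markov's inequality with $\lambda=dt/B$ yields
$$
\mathbb P[F(\theta)>m+t]\le e^{-dt^2/(2B)}\qquad(t\ge0).\tag{6}
$$

## 4. The theorem assembled

Proposition 2 and (6) together prove the following.

**Theorem 5.** *Let*
$$
\epsilon_0=\sigma\sqrt k\Big(\frac{2A}d+52\,\beta^{1/(k+2)}+\sqrt{(k+1)\beta}\Big).
$$
*Then $\mathbb P\big[d_W(\mu_\theta,\gamma_\sigma)>\epsilon_0+t\big]\le e^{-dt^2/(2B)}$ for all $t\ge0$.*

*Proof of Theorem 1.* Since $\sigma^2\le B$, we have $\sigma\beta^{1/(k+2)}\le\sqrt B\,d^{-1/(k+2)}$. Also $\sigma\sqrt{k(k+1)\beta}\le2k\sqrt{B/d}$. So (1) implies $\epsilon\ge2\epsilon_0$, and we apply Theorem 5 with $t=\epsilon/2$.

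Under the extra assumptions of the last sentence, $\sigma\le\sqrt B\le B$. Since $\frac1{k+2}\ge\frac2{5k+4}$, the right side of (1) is then at most $112\,kB\,d^{-2/(5k+4)}$. Finally, $112k\le112^k$. ∎

Theorem 5 also recovers the range of $k$ shown to be sharp in [11]. Suppose that $B=O(1)$, $A=O(\sqrt d)$, and $k\le\delta\log d/\log\log d$ for a fixed $\delta<2$. Then $\sqrt k\,d^{-1/(k+2)}\le(\log d)^{1/2-1/\delta+o(1)}$, and so $\epsilon_0\to0$.

## 5. How sharp is the bound?

This section is not needed for the proof of Theorem 1.

### Using all scales

**Proposition 6.** *There is an absolute constant $C$ such that Theorem 5 holds with $52\beta^{1/(k+2)}$ replaced by*
$$
C\sqrt\beta\quad(k=1),\qquad C\sqrt\beta\,\log(2/\beta)\quad(k=2),\qquad C\beta^{1/k}\quad(k\ge3).
$$

*Proof.* Only Lemma 4 needs to be improved. Let $q_j$ be the rounding map with $h=2^{-j}$, and note that $q_{j-1}\circ q_j=q_{j-1}$. For $f\in\mathcal F$ and $J\ge0$, write
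$$
f=(f-f\circ q_J)+f\circ q_0+\sum_{j=1}^J(f\circ q_j-f\circ q_{j-1}).
$$
The $j$th summand is constant on the cells of $q_j$ and is bounded by $2^{-j}\sqrt k$. Applying (4) at each scale gives
$$
\mathbb E\,d_W(\nu,\gamma)\le2\sqrt k\Big(2^{-J}+5^k\sqrt\beta\sum_{j=0}^J2^{j(k/2-1)}\Big).
$$
For $k=1$, let $J\to\infty$. For $k=2$, take $J=\lceil\log_2\beta^{-1/2}\rceil$.

For $k\ge3$, put $h=25\beta^{1/k}$. If $h>1$, use the trivial bound $2\sqrt k$. Otherwise choose $J$ with $h\le2^{-J}<2h$. The sum is then at most $4h^{1-k/2}$, and $5^k\sqrt\beta=h^{k/2}$. The whole bound is therefore at most $12h\sqrt k$. ∎

For $k=1$ and Gaussian coefficients, Sudakov [14] sketched a bound of the corresponding order for the distance to a typical distribution.

### A lower bound

The following example is a variant of the one in [11]. Take $n=d$ and $x_i=\sigma\sqrt d\,e_i$, so that $A=0$, $B=\sigma^2$ and $\beta=1/d$. Put $r=\frac14\sigma\sqrt k\,d^{-1/k}$.

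The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So every ball of radius $r$ has $\gamma_\sigma$-measure at most $(\sqrt e/4)^k/d\le1/(2d)$. The measure $\mu_\theta$ has at most $d$ atoms. Testing against the distance to these atoms, capped at $r$ or at $\min(r,1)$, gives for every $\theta$
$$
d_W(\mu_\theta,\gamma_\sigma)\ge\tfrac12r,\qquad d_{BL}(\mu_\theta,\gamma_\sigma)\ge\tfrac12\min(r,1).\tag{7}
$$
Thus, for each fixed $k\ge3$, the exponent $1/k$ in Proposition 6 is optimal in both distances.

### The two corrections are necessary

*The lengths must enter.* Take $k=1$, and let the data consist of the vectors $\sqrt{2d}\,e_1,\dots,\sqrt{2d}\,e_d$ together with $d$ zero vectors. Then $\sigma=B=1$ and $A=d$. Every $\mu_\theta$ has mass at least $1/2$ at the origin. Testing against $(1-|y|)_+$ gives
$$
d_{BL}(\mu_\theta,\gamma)\ge\tfrac12-(2\pi)^{-1/2}>0.1
$$
for every $d$. So no threshold that tends to zero with $d$ can ignore $A$.

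*The threshold cannot be linear in $B$ as $B\to0$.* In the example leading to (7), take $k=3$ and $\epsilon=r/4$. For fixed $d$ and small $\sigma$, this $\epsilon$ exceeds $C^3B\,d^{-2/19}$, and $d_{BL}(\mu_\theta,\gamma_\sigma)>\epsilon$ with probability one. But $d\epsilon^2/B=3d^{1/3}/256$ does not depend on $\sigma$. So a bound of the form $Ce^{-cd\epsilon^2/B}$ fails once $d$ is large.
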